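# Distribution-free simultaneous inference for mixed parameters at no first-order cost in width

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous prediction intervals for mixed parameters are usually calibrated under normality, and they undercover when the errors are not normal. The available remedies require cluster sizes that tend to infinity. We consider the nested error regression model with bounded cluster sizes. We construct intervals whose joint coverage holds in finite samples, conditionally on the random effects, for every error distribution satisfying a location convention. With at least three units per cluster, their average width is asymptotically equal to the minimax width for a *known* error distribution. This holds over a broad class that includes normal, Student, gamma and lognormal errors. With two units per cluster it is impossible, even at the normal distribution. If coverage is instead averaged over random effects with an unknown distribution, two units suffice to match the width of the normal-theory intervals, provided that the best predictor gives weight at least one half to each cluster's own data.

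## 1 Introduction

The nested error regression model (NERM) of Battese et al. (1988) is the standard unit-level model in small area estimation. Its cluster-level parameters are published together and compared with each other, which calls for intervals that cover all of them at once. Reluga et al. (2019) constructed such simultaneous prediction intervals (SPIs), and the associated multiple testing (MT) procedures. They bootstrap the largest studentised prediction error under normality, building on Chatterjee et al. (2008).

Normality matters a great deal here. With $D$ clusters, the critical value depends on tail probabilities of order $1/D$, and averaging a few units does not make such tails normal. In the simulations of Reluga et al. (2019), chi-square or Student errors reduce a nominal coverage of 95% to about 91%, and the authors leave the repair as an open problem. Reluga and Sperlich (2022) proposed a semiparametric bootstrap. Their analysis lets the cluster sizes diverge, and they describe their argument for the maximum as heuristic. For small clusters the difficulty looks fundamental: the errors are never observed, and the relevant tail events hardly occur in the sample.

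We show that the distributional assumptions can nevertheless be removed without any first-order loss in width. We construct SPIs that are valid in finite samples without moment, symmetry or shape conditions (Theorem 1). With three or more units per cluster, they are asymptotically as short as the best intervals based on the true error distribution (Theorem 2). Two units are not enough for this (Theorem 3). A second version also borrows strength through the random effects and attains the normal-theory width (Theorem 4).

The mechanism is as follows. An interval that contains all $n$ observations of a cluster can fail only if all $n$ errors are large in the same direction. Hence only tail probabilities of order $D^{-1/n}$ are needed. We prove that contrasts among three units control the tails of the error distribution down to about $D^{-1/2}$. This is sufficient when $n\ge3$.

Our problem differs from those of earlier work. Kramlinger et al. (2018) obtained conditional confidence ellipsoids under normality. Hall and Maiti (2006) estimated mean squared prediction errors nonparametrically. Armstrong et al. (2022) and Zhang and Tuoto (2026) consider average rather than joint coverage. Su (2027) determined optimal widths of simultaneous intervals under moment bounds when the sample size per mean diverges, and like that paper we measure width in probability. That contrasts of three observations identify a distribution up to a shift is classical, as is the study of the stability of this fact (Prokhorov, 1965; Kotlarski, 1967; Klebanov, 1979). Li and Vuong (1998) and Kato et al. (2018) use Kotlarski's identity to estimate a latent density and to construct asymptotic bands for it. We need instead bounds on far tails that hold for *all* distributions compatible with the data, however irregular. Our construction combines half-space confidence sets (Beran and Millar, 1986) with maximisation over a confidence set for the nuisance parameter (Berger and Boos, 1994). Our lower bounds use the flat prior of Pitman (1939).

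Section 2 introduces the model and the criteria. Section 3 gives the SPI and the MT procedure, and Section 4 contains the results on width. Section 5 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Inference under the nested error regression model

Write $[D]=\{1,\dots,D\}$ and $L=\log D$, with $D\ge4$. We observe
$$
y_{dj}=\boldsymbol x_{dj}^t\boldsymbol\beta+u_d+e_{dj},\qquad d\in[D],\quad j\in[n_d],
$$
where $\boldsymbol x_{dj}\in\mathbb R^p$ is fixed and the intercept is absorbed in $u_d$. We assume $m:=\min_d n_d\ge2$. The mixed parameters are $\mu_d=\boldsymbol k_d^t\boldsymbol\beta+u_d$, with $\boldsymbol k_d$ known. The errors are independent with a common unknown law $F$ in
$$
\mathcal F=\{F:\ P(e\ge0)\ge1/4,\ \ P(e\le0)\ge1/4\}.
$$
This is only a location convention, which every law satisfies after centring at a median. Some such convention is needed, because a zero mean alone does not permit useful distribution-free inference (Bahadur and Savage, 1956).

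Intervals $\mathcal I_1,\dots,\mathcal I_D$ are **conditionally valid** if
$$
P(\mu_d\in\mathcal I_d\ \ \forall d\in[D])\ge1-\alpha \tag{1}
$$
for every $F\in\mathcal F$, every $\boldsymbol\beta$ and every fixed $\boldsymbol u\in\mathbb R^D$. The effects may then be dependent or contain outliers, and they may absorb cluster-level covariates. The intervals are **marginally valid** if (1) holds for every $F\in\mathcal F$, every $\boldsymbol\beta$ and every law $G$, when the $u_d$ are drawn from $G$ independently of each other and of the errors.

Our criterion is the average width $\mathrm{WS}=D^{-1}\sum_d|\mathcal I_d|$. A sequence $w_D$ is **attainable under $F$** if there are intervals, *allowed to depend on $F$ and $\boldsymbol\beta$*, which satisfy (1) under this $F$ for all $\boldsymbol u$ and for which $\inf_{\boldsymbol u}P(\mathrm{WS}\le w_D)\to1$. No other restriction is placed on these competitors.

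## 3 Distribution-free SPI and MT

Fix a partition of $[D]$ into a group $S_1$ of $N=\lfloor D/(2+L)\rfloor$ clusters and its complement $S_2$. Put
$$
\delta=\frac{\alpha}{8D},\qquad \alpha_{S_1}=\frac{\alpha}{2\sqrt L},\qquad \alpha_{S_2}=\alpha-\alpha_{S_1}-4\delta .
$$
The intervals for each group $S$ are calibrated on the other group $S'$. There is a conditional and a marginal version.

**Step 1 (regression).** Form differences $(\tilde y_i,\tilde{\boldsymbol x}_i)$, $i\in[N']$, within $S'$. The conditional version subtracts the second unit of each cluster from the first. The marginal version subtracts the first units of disjoint pairs of clusters. Let $\hat{\boldsymbol\beta}$ be the root of
$$
\boldsymbol Q(\boldsymbol\beta')=\sum_i\tilde{\boldsymbol x}_i\tanh(\tilde y_i-\tilde{\boldsymbol x}_i^t\boldsymbol\beta'),
$$
and let
$$
\mathcal R=\Big\{\boldsymbol\beta':\ Q_l(\boldsymbol\beta')^2<2\log(2p/\delta)\sum_i\tilde x_{il}^2\ \ \forall l\in[p]\Big\}.
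$$
Let $\hat r$ be the smallest multiple of $1/D$ that is at least $1/D+|\boldsymbol x^t(\boldsymbol\beta'-\hat{\boldsymbol\beta})|$ for all $\boldsymbol\beta'\in\mathcal R$ and all $\boldsymbol x$ among the $\boldsymbol x_{dj}$ and $\boldsymbol k_d$. Define residuals $v_{dj}=y_{dj}-\boldsymbol x_{dj}^t\hat{\boldsymbol\beta}$.

**Step 2 (confidence set for the distributions).** Consider directions $\boldsymbol b\in\mathbb R^m$ with $\sum_j|b_j|=1$. The conditional version also requires $\sum_jb_j=0$, so that $G$ plays no role in it. For $P'=(F',G')$ put
$$
H_{P'}(\boldsymbol b,t)=P'\Big\{\sum_{j\le m}b_j(u+e_j)>t\Big\}.
$$
Let $\hat H$ be its empirical counterpart over $S'$, computed from the residuals rounded to multiples of $1/D$. With $\epsilon^2=(4/N)\log\{8(2D+1)^{m+1}/\delta\}$, let $\mathcal P$ consist of all $P'$ with $F'\in\mathcal F$ and
$$
\hat H(\boldsymbol b,t+\hat r)^{1/2}-\epsilon\le H_{P'}(\boldsymbol b,t)^{1/2}\le\hat H(\boldsymbol b,t-\hat r)^{1/2}+\epsilon\qquad\text{for all }\boldsymbol b,t. \tag{2}
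$$

**Step 3 (calibration).** *Margins* are bounded Borel functions $a_d^\pm:\mathbb R^{n_d}\to[0,\infty)$, $d\in S$. In the conditional version they may depend only on differences of their arguments. They define
$$
J_d(\boldsymbol v)=\big[\min_jv_j-a_d^+(\boldsymbol v),\ \max_jv_j+a_d^-(\boldsymbol v)\big].
$$
With $v_j=u+e_j+r_j$, put
$$
\bar q_d=\sup P'\{u\notin J_d(\boldsymbol v)\},\qquad \bar a_d=\sup \mathbb E'\{a_d^+(\boldsymbol v)+a_d^-(\boldsymbol v)\}, \tag{3}
$$
where the suprema run over $P'\in\mathcal P$ and constants $|r_j|\le\hat r$. Margins are *admissible* if $\prod_{d\in S}(1-\bar q_d)\ge1-\alpha_S$. Choose admissible margins whose cost
$$
D^{-1}\sum_{d\in S}\bar a_d+D^{-1/2}\max_{d\in S}\|a_d^++a_d^-\|_\infty
$$
is within $1/D$ of the infimum.

**Step 4 (intervals).** Report $\mathcal I_d=\boldsymbol k_d^t\hat{\boldsymbol\beta}+J_d(\boldsymbol v_d)+[-\hat r,\hat r]$ for $d\in S$.

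We report $\mathbb R$ if the $\tilde{\boldsymbol x}_i$ do not span $\mathbb R^p$, if $\hat r=\infty$, if $\mathcal P$ is empty, or if no admissible margins exist. The pair $(\hat r,\hat H)$ takes countably many values, so any selection in Step 3 based on it is measurable.

**Theorem 1.** *For every $D\ge4$ and every design with $m\ge2$, the conditional version is conditionally valid and the marginal version is marginally valid.*

**Corollary 1.** *For any family of hypotheses $\boldsymbol c^t\boldsymbol\mu=h$, reject those which no point of $\prod_d\mathcal I_d$ satisfies. With the conditional version, this controls the family-wise error rate strongly at level $\alpha$ for every $\boldsymbol u$. If all $\boldsymbol c$ are contrasts, this holds for every error law, whether or not it belongs to $\mathcal F$.*

**Remark 1.** Admissible margins can be written down explicitly. Let $\boldsymbol b_0=(\frac12,-\frac12,0,\dots,0)^t$. For $F'\in\mathcal F$ and $t>0$ we have $P'(e_1>t)/4\le P'(e_1>t,\,e_2\le0)$, and similarly for the left tail. Hence
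$$
P'(|e|>t)\le8H_{P'}(\boldsymbol b_0,t/2). \tag{4}
$$
Constant margins $t>\hat r$ therefore have
$$
\bar q_d\le\big[8\{\hat H(\boldsymbol b_0,(t-3\hat r)/2)^{1/2}+\epsilon\}^2\big]^{n_d}.
$$
For large $t$ this bound is $O(L^4/D^2)$. So, for fixed $m$ and large $D$, an order statistic of the within-cluster differences yields finite and valid intervals, whatever $F$ is. The optimisation in Step 3 serves only to obtain the optimal width.

## 4 Width of the distribution-free SPI

### 4.1 Three units per cluster

Conditions R.1–R.4 are stated in Appendix A.1. R.1 and R.2 concern the design, R.3 is a monotonicity condition on the tails of the error density, and R.4 is discussed below. None of them is used by the procedure or needed for coverage.

**Theorem 2.** *Let $m\ge3$ and let R.1–R.4 hold. If $w_D$ is attainable under $F$, then the conditional SPI satisfies, for every $\eta>0$,*
$$
\sup_{\boldsymbol u}P\{\mathrm{WS}>(1+\eta)w_D\}\to0 .
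$$
*The marginal SPI satisfies $P\{\mathrm{WS}>(1+\eta)w_D\}\to0$ under every fixed $G$.*

The comparison is at the same level $\alpha$ and includes the leading constant. It covers polynomial tails, for which that constant depends on $\alpha$ and on the whole shape of $F$.

**Proposition 1.** *Every infinitely divisible law with a density satisfies R.4.*

Theorem 2 thus applies to normal, Laplace, logistic, Gumbel, gamma and lognormal errors, and to Student errors with $\nu>2$ degrees of freedom. These laws are infinitely divisible (Steutel and van Harn, 2004) and, suitably centred, satisfy R.3. Finite normal mixtures are covered by R.4(b).

**Corollary 2.** *Let $n_d=n\ge3$ and let R.2 hold. The smallest attainable width, which the conditional SPI achieves, is*

- *$\{1+o(1)\}\,2\sigma_e(2L/n)^{1/2}$ for normal errors with variance $\sigma_e^2$;*
- *$\{1+o(1)\}\,\sigma L/n$ for gamma errors with scale $\sigma$;*
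- *of exact order $D^{1/\{n(\nu+1)-1\}}$ for Student errors with $\nu>2$.*

Under Student errors the prediction error of the best linear predictor has a tail of order at least $x^{-\nu}$. Intervals of common width around it therefore need a width of order at least $D^{1/\nu}$, however they are calibrated. For $\nu=6$ and $n=5$, the comparison is between $D^{1/6}$ and $D^{1/34}$.

### 4.2 Two units per cluster

Let $n_d=2$. Up to a factor $1+o(1)$, the width $w_D^0=2\sigma_e\sqrt L$ is attainable under normal errors. Likewise, $w_D^0=\sigma L/2$ is attainable under centred exponential errors with scale $\sigma$.

**Theorem 3.** *Let $n_d=2$ and $\alpha<1/2$. Suppose that conditionally valid intervals satisfy $\inf_{\boldsymbol u}P(\mathrm{WS}\le w_D)\to1$ under $F$. Then $\liminf w_D/w_D^0\ge1.05$ if $F$ is normal, and $\liminf w_D/w_D^0\ge2$ if $F$ is centred exponential. This remains true when $\boldsymbol\beta$ is known.*

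The threshold of three units in Theorem 2 is therefore sharp.

### 4.3 Borrowing strength through the random effects

Under the normal NERM, the best predictor gives weight $\gamma_d=\sigma_u^2/(\sigma_u^2+\sigma_e^2/n_d)$ to the data of cluster $d$, and its error variance is $g_{1d}=\gamma_d\sigma_e^2/n_d$. The SPI of Reluga et al. (2019) estimates intervals of width $\{1+o(1)\}\,2(2g_{1d}L)^{1/2}$. These are shorter than the conditional intervals by the factor $\sqrt{\gamma_d}$. The marginal version retains this gain.

**Theorem 4.** *Let $m\ge2$ and let R.1–R.3 hold. Let $G$ have a density with the monotonicity property in R.3. Suppose that, for some $\rho>1$ and both signs,*
$$
-\log P(\pm e>x)\sim(x/\sigma)^\rho,\qquad-\log P(\pm u>x)\sim(x/\tau)^\rho\qquad(x\to\infty),
$$
*and that $m\tau^\rho\ge\sigma^\rho$. Put $\ell_n=(n\sigma^{-\rho}+\tau^{-\rho})^{-1/\rho}$ and $w_D^*=2L^{1/\rho}D^{-1}\sum_d\ell_{n_d}$.*

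*(i) The marginal SPI has $\mathrm{WS}\le\{1+o_P(1)\}w_D^*$.*

*(ii) Any intervals that satisfy (1) under this $(F,G)$ and have $P(\mathrm{WS}\le w_D)\to1$ obey $w_D\ge\{1-o(1)\}w_D^*$, even if they depend on $(\boldsymbol\beta,F,G)$.*

In the normal case $w_D^*=2D^{-1}\sum_d(2g_{1d}L)^{1/2}$, and the condition $m\tau^\rho\ge\sigma^\rho$ reads $\min_d\gamma_d\ge1/2$. It holds in all the normal NERM designs simulated by Reluga et al. (2019).

## 5 Conclusions

For simultaneous inference under the NERM, three units per cluster replace knowledge of the error distribution. Coverage is guaranteed in finite samples, and the width is optimal to first order. When the random effects are identically distributed and shrinkage is moderate, two units replace knowledge of both distributions.

These results describe what is statistically possible. Step 3 is an infinite-dimensional optimisation for which we give no algorithm, and the closed-form margins of Remark 1 are valid but in general not optimal. We have not tuned the constants for moderate $D$. The errors must share one distribution. Theorem 2 does not cover bounded errors or all asymmetric light tails, and we do not claim that the bound $1/2$ on $\gamma_d$ is the best possible.

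## A Appendix

### A.1 Regularity conditions

The letters $c,C$ denote positive constants that do not depend on $D$.

**R.1** The cluster sizes range over a fixed finite set. For each $n$ in this set, the number $D_n$ of clusters of size $n$ is at least $cD$.

**R.2** The $\boldsymbol x_{dj}$ and $\boldsymbol k_d$ are uniformly bounded. In both groups, the smallest eigenvalue of $\sum_i\tilde{\boldsymbol x}_i\tilde{\boldsymbol x}_i^t/N'$ is at least $c$.

**R.3** $F\in\mathcal F$ has a density $f$. For some $x_0\ge1$, both $x^3f(x)$ and $x^3f(-x)$ are nonincreasing on $[x_0,\infty)$.

**R.4** One of the following holds, where $\phi$ is the characteristic function of $F$.

- (a) $|\phi(s)|\ge ce^{-C|s|^{\rho_1}}$ for all $s$ and $P(|e|>x)\ge ce^{-Cx^{\rho_2}}$ for all $x>0$, where $\rho_1,\rho_2>0$ and $1/\rho_1+1/\rho_2>1$.
- (b) $-\log P(\pm e>x)\sim(x/\sigma)^\rho$ as $x\to\infty$, for both signs and some $\rho>1$, $\sigma>0$.

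Throughout, $\Lambda=-\log(1-\alpha)$, $\zeta=L^2D^{-1/2}$ and $T=D^{1/5}$. For a cluster of size $n$, let $\boldsymbol z=(z_2,\dots,z_n)$ with $z_j=e_j-e_1$, and let $z_1=0$. We write $|\boldsymbol z|$ for the maximum norm and $P(A)$ for $P(\boldsymbol z\in A)$. Suppressing the dependence on $n$, define
$$
\Psi_\pm(t)=\int_t^\infty f(\pm x)^n\,dx .
$$
Under R.3, these functions are convex and nonincreasing on $[x_0,\infty)$. Moreover $P(|e|>t)\le Ct^{-2}$, and for $t\ge x_0$ and $\lambda\ge1$,
$$
\Psi_\pm(\lambda t)\le\lambda^{1-3n}\Psi_\pm(t),\qquad f(\pm t)\ge\frac{P(\pm e>t)}{t},\qquad\Psi_\pm(t)\ge f\{\pm(t+1)\}^n. \tag{5}
$$

### A.2 Proofs of Theorem 1 and Corollary 1

The variables $\tilde y_i-\tilde{\boldsymbol x}_i^t\boldsymbol\beta$ are independent and symmetric. Hoeffding's inequality gives $P(\boldsymbol\beta\notin\mathcal R)\le\delta$.

We use the Vapnik–Chervonenkis bound on relative deviations (Boucheron et al., 2005, Theorem 5.1). For the empirical law $P_k$ of $k$ independent observations and a class of sets with shatter coefficient $\mathbb S$, each of
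$$
\sup_B\frac{P(B)-P_k(B)}{P(B)^{1/2}},\qquad\sup_B\frac{P_k(B)-P(B)}{P_k(B)^{1/2}}
$$
exceeds $\epsilon$ with probability at most $4\mathbb S(2k)e^{-k\epsilon^2/4}$. For half-spaces in $\mathbb R^m$ we have $\mathbb S(2k)\le(2k+1)^{m+1}$. So, with probability at least $1-\delta$, the square root of the empirical version of $H_P$, based on the unobserved $u_d+e_{dj}$, is uniformly within $\epsilon$ of $H_P^{1/2}$.

If $\boldsymbol\beta\in\mathcal R$, the rounded residuals are within $\hat r$ of $u_d+e_{dj}$. Hence the event $E=\{\boldsymbol\beta\in\mathcal R,\ P\in\mathcal P\}$ has probability at least $1-2\delta$.

Condition on the data of $S'$, with $E$ occurring. For $d\in S$ we have $v_{dj}=u_d+e_{dj}+r_{dj}$ with constants $|r_{dj}|\le\hat r$. The events $\{u_d\notin J_d(\boldsymbol v_d)\}$ are independent and have probabilities at most $\bar q_d$. Also $|\boldsymbol k_d^t(\hat{\boldsymbol\beta}-\boldsymbol\beta)|\le\hat r$. Thus some interval in $S$ fails with probability at most $\alpha_S+2\delta$, and adding over the two groups gives $\alpha$.

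For Corollary 1, no true hypothesis is rejected when all intervals cover. Moving a median of $F$ from the errors into the $u_d$ changes neither the data nor any contrast. ∎

### A.3 Compatible distributions

Write $H=H_P$ for the true law. Call $P'=(F',G')$ **compatible** if $F'\in\mathcal F$ and, for all directions $\boldsymbol b$ of Step 2 and all $t$,
$$
H(\boldsymbol b,t+\zeta)^{1/2}-\zeta\le H_{P'}(\boldsymbol b,t)^{1/2}\le H(\boldsymbol b,t-\zeta)^{1/2}+\zeta. \tag{6}
$$
The set of compatible laws is not random. All order symbols below are uniform over it. Under R.3, (4) and (6) give
$$
P'(|e|>t)\le C(t^{-2}+\zeta^2),\qquad t>0. \tag{7}
$$

**Lemma 1.** *Assume R.1–R.3 and $w_D\to\infty$. Suppose that for each $\eta>0$ there are non-random margins, bounded by $T$ and depending on $d$ only through $n_d$, such that*
$$
\limsup_{D\to\infty}\sum_{d=1}^D\bar q_d<\Lambda,\qquad\limsup_{D\to\infty}\frac1{Dw_D}\sum_{d=1}^D\bar a_d\le1+\eta .
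$$
*Here the suprema in (3) are taken over all compatible laws and all $|r_j|\le\zeta$. Then $\mathrm{WS}\le\{1+o_P(1)\}w_D$, uniformly in $\boldsymbol u$ for the conditional version.*

*Proof.* The function $-\boldsymbol Q$ is the gradient of the convex function $\sum_i\log\cosh(\tilde y_i-\tilde{\boldsymbol x}_i^t\boldsymbol\beta')$. On the ball $\|\boldsymbol\beta'-\boldsymbol\beta\|\le1$, its Hessian dominates
$$
c\sum_i\tilde{\boldsymbol x}_i\tilde{\boldsymbol x}_i^t\,\mathbb 1\{|\tilde y_i-\tilde{\boldsymbol x}_i^t\boldsymbol\beta|\le C\}.
$$
By R.2 and Chebyshev's inequality, with probability tending to one,
$$
\|\boldsymbol Q(\boldsymbol\beta')-\boldsymbol Q(\boldsymbol\beta)\|\ge cN'\min(\|\boldsymbol\beta'-\boldsymbol\beta\|,1)\qquad\text{for all }\boldsymbol\beta'.
$$
On $E$, the left side is $O\{(N'L)^{1/2}\}$ for $\boldsymbol\beta'\in\mathcal R$. Thus $\hat r=O(LD^{-1/2})$, and $\epsilon$ is of the same order. Applying (2) to both $P$ and $P'$ shows that every $P'\in\mathcal P$ is compatible.

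By R.1, the given margins have $\bar q_d=O(1/D)$. Therefore $\sum_{S_1}\bar q_d=O(1/L)=o(\alpha_{S_1})$ and $\liminf\prod_{S_2}(1-\bar q_d)>1-\alpha$. Since $\alpha_{S_2}\to\alpha$, they are eventually admissible in both groups. The costs of the selected margins consequently add up to at most $\{1+\eta+o(1)\}w_D$.

Given the data of $S'$, the variable $D^{-1}\sum_{d\in S}(a_d^++a_d^-)(\boldsymbol v_d)$ has mean at most the cost. Its variance is at most $D^{-1/2}$ times the squared cost. The remainder of WS is at most the average within-cluster range of the errors plus $4\zeta$, which is $O_P(1)$. Chebyshev's inequality completes the proof. ∎

**Lemma 2.** *Let $m\ge3$ and assume R.3 and R.4(a). There is a sequence $h_D=o(L^{1/\rho_2})$ for which the following hold for compatible laws.*

*(i) There are shifts $\kappa=\kappa(P')=O(1)$ such that the law of $e-\kappa$ converges weakly to $F$.*

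*(ii) Fix $n\ge3$ and $\eta,s_0>0$. For all large $D$, all $t\ge x_0$ and all cubes $A\subset\mathbb R^{n-1}$ with side in $[s_0,4T]$,*
$$
P'\Big\{\boldsymbol z\in A,\ \min_{j\le n}(\pm e_j)>t+h_D\Big\}\le(1+\eta)|A|\Psi_\pm(t)+D^{-21/20}.
$$

*Proof.* Choose $\omega\in(0,1/\rho_1)$ and $\theta\in(0,1)$ with $1/\theta-\omega<1/\rho_2$, which R.4(a) permits. Put $\Omega=L^\omega$. Then $|\phi|\ge D^{-o(1)}$ on $[-\Omega,\Omega]$.

*Characteristic functions of contrasts.* Let $X=\sum_jb_je_j$ with $\sum_jb_j=0$ and $\sum_j|b_j|=1$, so that $H(\pm\boldsymbol b,t)\le Ct^{-2}$ for $t>0$. By (6), suppressing $\boldsymbol b$,
$$
|H_{P'}(t)-H(t)|\le H(t-\zeta)-H(t+\zeta)+2\zeta H(t-\zeta)^{1/2}+\zeta^2 .
$$
The integral of the right side over $[0,1/\zeta]$ is $O(\zeta L)$. Under both laws, $|X|>1/\zeta$ has probability $O(\zeta^2)$. Clipping $X$ at $\pm1/\zeta$ and integrating by parts gives
$$
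|\mathbb E'e^{i\lambda X}-\mathbb Ee^{i\lambda X}|\le C\Omega\zeta L\qquad\text{for }|\lambda|\le2\Omega .
$$
Let $\psi$ be the characteristic function of $F'$ divided by $\phi$. Applying the last bound to $se_1+te_2-(s+t)e_3$ yields
$$
\big|\psi(s)\psi(t)\overline{\psi(s+t)}-1\big|\le\epsilon_1=D^{-1/2+o(1)},\qquad s,t\ge0,\ \ s+t\le\Omega .
$$

*Recovering the phase.* The choice $t=0$ gives $||\psi|^2-1|\le\epsilon_1$. So $\psi$ has a continuous argument $\vartheta$ on $[0,\Omega]$ with $\vartheta(0)=0$. The continuous function $\vartheta(s)+\vartheta(t)-\vartheta(s+t)$ vanishes at the origin and stays within $2\epsilon_1$ of $2\pi\mathbb Z$. It is therefore bounded by $2\epsilon_1$ in absolute value.

We now use the doubling argument of Hyers (1941). Put $\kappa=\vartheta(\Omega)/\Omega$, $\vartheta_0(s)=\vartheta(s)-\kappa s$ and $M=\max|\vartheta_0|$. For $s\le\Omega/2$ we have $2|\vartheta_0(s)|\le M+2\epsilon_1$. For $s>\Omega/2$ we have $|\vartheta_0(s)|\le|\vartheta_0(\Omega-s)|+2\epsilon_1$. Hence $M\le6\epsilon_1$, and
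$$
\sup_{|s|\le\Omega}\big|\mathbb E'e^{is(e-\kappa)}-\phi(s)\big|\le C\epsilon_1. \tag{8}
$$
Lévy's continuity theorem gives the convergence in (i). The shifts are bounded, since otherwise $P'(e\le0)$ or $P'(e\ge0)$ would tend to zero along a subsequence.

*Smoothing.* There is a probability density $\chi_0(x)\le Ce^{-|x|^\theta}$ whose characteristic function vanishes outside $[-1,1]$ (Ingham, 1934). Put $\chi(x)=\Omega\chi_0(\Omega x)$ and $h=(2L)^{1/\theta}/\Omega=o(L^{1/\rho_2})$. Let $\xi_j$ be independent with density $\chi$, and let $\tilde f$ be the density of $\tilde e_j=e_j-\kappa+\xi_j$ under $P'$.

By (8), Fourier inversion and Plancherel's theorem, $\tilde f-f*\chi$ has $L^\infty$ and $L^2$ norms at most $D^{-1/2+o(1)}$. The same bound follows for its $L^n$ norm.

For $x\ge x_0+h$, the part of the convolution $(f*\chi)(x)$ coming from $|\xi|\le h$ is at most $f(x-h)$. For $|x|>h$ we have $\chi(x)\le C\Omega D^{-2}$, so by Young's inequality the other part has $L^n$ norm at most $1/D$. Thus
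$$
\|\tilde f\|_{L^n(t+h,\infty)}\le\Psi_+(t)^{1/n}+D^{-1/2+o(1)}. \tag{9}
$$

*Conclusion.* Put $h_D=h+\sup|\kappa|+1$. The event $\max_j|\xi_j|\le\Omega^{-1/2}$ is independent of the errors and has probability $1-o(1)$. Suppose that it occurs together with the event in (ii), for the sign $+$. Then every $\tilde e_j$ exceeds $t+h$, and the contrasts of the $\tilde e_j$ lie in a cube $A'$ with $|A'|=\{1+o(1)\}|A|$. By Hölder's inequality, the probability of this is
$$
\int_{A'}\int\prod_{j=1}^n\big[\tilde f(x+z_j)\,\mathbb 1\{x+z_j>t+h\}\big]\,dx\,d\boldsymbol z\le|A'|\,\|\tilde f\|^n_{L^n(t+h,\infty)} .
$$
Insert (9) and use $(x+y)^n\le(1+\eta/2)x^n+C_\eta y^n$. The remainder is at most $(4T)^{n-1}D^{-n/2+o(1)}\le D^{-11/10+o(1)}$, because $n\ge3$. The other sign is treated in the same way. ∎

For light tails we need relative rather than absolute accuracy. Let $X=\sum_i\lambda_iX_i$ be a finite sum of independent variables with $-\log P(\pm X_i>x)\sim(x/\sigma_i)^\rho$, where $\rho>1$. Let $1/\rho+1/\rho'=1$. For fixed $x>0$,
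$$
P(X>xL^{1/\rho})=D^{-I+o(1)},\qquad I=\min\Big\{\sum_i|x_i/\sigma_i|^\rho:\sum_i\lambda_ix_i=x\Big\}=\frac{x^\rho}{\big(\sum_i|\lambda_i\sigma_i|^{\rho'}\big)^{\rho/\rho'}}. \tag{10}
$$
The lower bound follows from independence at the minimiser. The upper bound follows from Markov's inequality, since $\mathbb E\exp(\theta|X_i/\sigma_i|^\rho)<\infty$ for every $\theta<1$.

Suppose that $X$ is a multiple of one of the combinations in Step 2. By (6), formula (10) also holds under compatible laws when $I<1$. When $I\ge1$, the probability under a compatible law is at most $D^{-1+o(1)}$.

**Lemma 3.** *Assume R.3 and R.4(b). Suppose either that $m\ge3$, or that the marginal version is used and $G$ has tails as in Theorem 4. Then, for each fixed $x>0$ with $x^\rho<1/2$, compatible laws satisfy*
$$
P'(\pm e>x\sigma L^{1/\rho})=D^{-x^\rho+o(1)} .
$$

*Proof.* Put $s=\sigma L^{1/\rho}$ and $\lambda_\pm(x)=-L^{-1}\log P'(\pm e>xs)$. Let $U=-e_3$ in the first case and $U=u$ in the second. Then $U$ is independent of $(e_1,e_2)$, and (10) transfers to $P'$ for combinations of $e_1+U$ and $e_2+U$. By (6) and (7), $P'(|U|\le C)\ge1/2$ for some $C$.

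We first show that a large difference is split evenly between the two errors. Take $x'>x$ with $2x'^\rho<1$, and let $B=\{e_1-e_2>2x's\}$. By (10), $P'(B)=D^{-2x'^\rho+o(1)}$.

On $B\cap\{e_2\ge-xs\}$ we have $e_1>x''s$, where $x''=2x'-x>x'$. If also $|U|\le C$, then for $\varepsilon\in(0,1)$,
$$
e_1-e_2+\varepsilon(e_1+U)>(2x'+\varepsilon x'')s-C .
$$
Since $\rho'>1$, the exponent $I$ of this event is
$$
2\left\{\frac{x'+\varepsilon x''/2}{1+\varepsilon/2+o(\varepsilon)}\right\}^\rho ,
$$
which exceeds $2x'^\rho$ for small fixed $\varepsilon$. By the independence of $U$, it follows that $P'(B\cap\{e_2\ge-xs\})=o\{P'(B)\}$.

Using $-(e_2+U)$ in place of $e_1+U$ gives the same bound for $B\cap\{e_1\le xs\}$. So $P'(e_1>xs,\,e_2<-xs)\ge P'(B)/2$ eventually. Letting $x'\downarrow x$, we obtain
$$
\lambda_+(x)+\lambda_-(x)\le2x^\rho+o(1). \tag{11}
$$

Next, let $\Delta>0$ satisfy $(x+\Delta)^\rho<1/2$. The event $\{e_1>(x+\Delta)s,\ e_2<-xs\}$ implies $e_1-e_2>(2x+\Delta)s$. Hence (10) gives
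$$
\lambda_+(x+\Delta)+\lambda_-(x)\ge2(x+\Delta/2)^\rho-o(1).
$$
Subtracting (11) and using convexity,
$$
\lambda_+(x+\Delta)-\lambda_+(x)\ge\rho x^{\rho-1}\Delta-o(1).
$$
Sum this over a fixed finite grid $\Delta,2\Delta,\dots$, use $\lambda_+(\Delta)\ge0$, and then refine the grid. The result is $\lambda_+(x)\ge x^\rho-o(1)$. The same holds for $\lambda_-$, and (11) forces equality for both. ∎

### A.4 Lower bounds for a known error distribution

Let $\boldsymbol\beta$ be known. The data are then equivalent to $(Y_d,\boldsymbol z_d)_{d\in[D]}$, where $Y_d=\mu_d+e_{d1}$. Draw the $\mu_d$ independently and uniformly from a long interval.

If the interval is long enough, the joint law of the $Y_d$ and the errors is within $1/D$ in total variation of a law $\mathbb Q$ under which the $Y_d$ are uniform on that interval and independent of the errors. Under $\mathbb Q$, given the data, the variables $Y_d-\mu_d$ are independent with densities
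$$
x\mapsto\frac{1}{\pi(\boldsymbol z_d)}\prod_jf(x+z_{dj}), \tag{12}
$$
where $\pi$ is the density of $\boldsymbol z$.

Let $q_d$ be the probability that $\mu_d\notin\mathcal I_d$, given the data. Whenever the $\mu_d$ are conditionally independent, the joint coverage given the data is at most $\exp(-\sum_dq_d)$. In particular, if their conditional densities are at least $D^{-1+c}$ on data-dependent sets $\mathcal U_d$, then
$$
P\Big(\sum_d|\mathcal U_d\setminus\mathcal I_d|\le D\Big)\ge P(\mu_d\in\mathcal I_d\ \ \forall d)-\exp(-D^c). \tag{13}
$$

**Lemma 4.** *Assume R.1 and R.3, let $w_D$ be attainable under $F$, and fix $\eta,\eta'\in(0,1)$. For each size $n$ there is a finite family $\mathcal A_n$ of disjoint cubes in $\mathbb R^{n-1}$, not depending on $D$, with positive probabilities adding up to at least $1-\eta'$. For large $D$ there are numbers $t_A^\pm\ge x_0$ such that*
$$
\sum_nD_n\sum_{A\in\mathcal A_n}|A|\{\Psi_+(t_A^+)+\Psi_-(t_A^-)\}\le(1+\eta)\Lambda, \tag{14}
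$$
$$
\sum_n\frac{D_n}{D}\sum_{A\in\mathcal A_n}P(A)(t_A^++t_A^-)\le(1+\eta)w_D+O(1). \tag{15}
$$

*Proof.* Choose $\eta_0\in(0,1)$ with $(1+\eta_0)^2/(1-\eta_0)\le1+\eta$. For a dyadic cube $A$, put
$$
A^\circ=\{\boldsymbol z\in A:\ \pi(\boldsymbol z)\le(1+\eta_0)P(A)/|A|\}.
$$
By Lebesgue's differentiation theorem, the union of the $A^\circ$ over a grid has probability tending to one as the mesh shrinks. By Markov's inequality, so does the union of the cubes with $P(A^\circ)>(1-\eta_0)P(A)$. Let $\mathcal A_n$ consist of finitely many such cubes with total probability at least $1-\eta'$. Let $R$ bound $|\boldsymbol z|$ on all of them.

The competing intervals satisfy $\mathbb E_{\mathbb Q}\exp(-\sum_dq_d)\ge e^{-\Lambda}-1/D$. Hence the event $\sum_dq_d\le(1+\eta_0)\Lambda$ has $\mathbb Q$-probability bounded away from zero. Two further events have probability tending to one. The first is $\mathrm{WS}\le w_D$. The second is that, for each $A\in\mathcal A_n$, the number $N_A$ of clusters of size $n$ with $\boldsymbol z_d\in A^\circ$ is at least $(1-\eta_0)D_nP(A)$. Fix one data set for which all three events occur.

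For a cluster counted in $N_A$, let $l_d^\pm$ be the measure of $\{x\ge x_0+R:\ Y_d\mp x\in\mathcal I_d\}$. Then $l_d^++l_d^-\le|\mathcal I_d|$. For $x\ge x_0+R$ we have $f(\pm x+z_{dj})\ge f\{\pm(x+R)\}$, and the right side is nonincreasing in $x$. So (12) gives
$$
q_d\ge\frac{|A|}{(1+\eta_0)P(A)}\big\{\Psi_+(x_0+2R+l_d^+)+\Psi_-(x_0+2R+l_d^-)\big\}.
$$
Let $t_A^\pm$ be the average of $x_0+2R+l_d^\pm$ over these $N_A$ clusters. Summing the last display and applying Jensen's inequality gives (14). Summing $l_d^++l_d^-\le|\mathcal I_d|$ gives (15). ∎

### A.5 Proof of Theorem 2

We exhibit margins that satisfy Lemma 1. They depend only on contrasts, so they serve for both versions. Note that $u\notin J_d(\boldsymbol v)$ means
$$
\min_j\{\pm(e_j+r_j)\}>a_d^\pm(\boldsymbol v)\qquad\text{for one of the two signs.}
$$

**Case R.4(b).** By (14), $\Psi_\pm(t_A^\pm)\le C/D$. By (5), this gives $t_A^\pm\ge\{1-o(1)\}\sigma(L/n)^{1/\rho}$. As $\eta$ and $\eta'$ are arbitrary, (15) yields
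$$
w_D\ge\{1-o(1)\}\,2\sigma D^{-1}\sum_d(L/n_d)^{1/\rho}.
$$
Take the constant margins $1+(1+\eta)\sigma(L/n_d)^{1/\rho}$, with $\eta$ so small that $(1+\eta)^\rho/3<1/2$. Lemma 3 gives $\bar q_d\le D^{-(1+\eta)^\rho+o(1)}$, and Lemma 1 applies.

**Case R.4(a).** First apply Lemma 4 with $\eta=\eta'=1/2$. For each size $n$ it gives $t_A^\pm\le C(w_D+1)$ and $\Psi_\pm(t_A^\pm)\le C/D$. Together with (5) and R.4(a), this implies
$$
w_D\ge cL^{1/\rho_2},\qquad\Psi_\pm(C_1w_D)\le C_1/D \tag{16}
$$
for a constant $C_1$. In particular, $h_D=o(w_D)$.

Now fix $\eta\in(0,1)$. We shall choose first $K\ge C_1$ and then $\eta'$. Apply Lemma 4 with $\eta$ and $\eta'$, and let $\hat{\boldsymbol z}=(v_j-v_1)_{j\ge2}$. For clusters of size $n$ define
$$
a^\pm=\min\{T,\ t^\pm(\hat{\boldsymbol z})+h_D+1\},\qquad
t^\pm(\hat{\boldsymbol z})=\begin{cases}(1+\eta)t_A^\pm,&\hat{\boldsymbol z}\in A\in\mathcal A_n,\\ Kw_D(1+|\hat{\boldsymbol z}|),&\text{otherwise.}\end{cases}
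$$

*Coverage.* For fixed $r_j$, the vector $\hat{\boldsymbol z}$ is a translate of $\boldsymbol z$, so Lemma 2(ii) applies to cubes for $\hat{\boldsymbol z}$. We split the failure event into three parts.

1. If the margin equals $T$, a failure forces all $|e_j|>T-1$. By (7), this has probability $O(T^{-6})=o(1/D)$.

2. Consider the cubes of $\mathcal A_n$. By Lemma 2(ii), (5) and (14), and since $1-3n\le-8$, they contribute at most $(1+\eta)^{2-8}\Lambda+o(1)$ to $\sum_d\bar q_d$.

3. Elsewhere, split according to $2^l\le1+|\hat{\boldsymbol z}|<2^{l+1}$. Only $0\le l\le\log_2T$ matters, since otherwise the margin equals $T$. Shell $l$ lies in a cube of side $2^{l+2}\le4T$. By Lemma 2(ii), (5) and (16), the shells contribute, for each cluster and sign, at most
$$
2\sum_{l\ge0}2^{(l+2)(n-1)}\Big(\frac{2^lK}{C_1}\Big)^{1-3n}\frac{C_1}{D}+O(LD^{-21/20})\le\frac{CK^{-8}+o(1)}{D}.
$$
Here $C$ does not depend on $K$ or $\eta'$.

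Altogether $\limsup\sum_d\bar q_d\le(1+\eta)^{-6}\Lambda+CK^{-8}$. We choose $K$ so that this is less than $\Lambda$.

*Cost.* By Lemma 2(i), $P'(\hat{\boldsymbol z}\in A)\to P(A)$ for each of the finitely many cubes. The event $B$ that $\hat{\boldsymbol z}$ lies in none of them therefore has probability at most $\eta'+o(1)$. By (7), $P'(1+|\hat{\boldsymbol z}|>x)\le Cx^{-2}$ for $0<x\le T$. Hence
$$
\mathbb E'\big[\min(T,1+|\hat{\boldsymbol z}|)\,\mathbb 1_B\big]\le\int_0^T\min\{P'(B),Cx^{-2}\}\,dx\le C\{\eta'+o(1)\}^{1/2}.
$$
With (15) and $h_D=o(w_D)$, we obtain
$$
\limsup\frac1{Dw_D}\sum_d\bar a_d\le(1+\eta)^2+CK\sqrt{\eta'}.
$$
Choose $\eta'$ with $CK\sqrt{\eta'}\le\eta$. Since $\eta$ is arbitrary, Lemma 1 completes the proof. ∎

### A.6 Proofs of Proposition 1 and Corollary 2

A normal law satisfies R.4(b). For any other infinitely divisible law, the Lévy–Khintchine formula gives $|\phi(s)|\ge e^{-C(1+s^2)}$. Moreover, $e$ has an independent compound Poisson summand whose jumps have one sign and are bounded away from zero. The Poisson probabilities then give $P(|e|>x)\ge e^{-Cx\log x}$ for large $x$. So R.4(a) holds with $\rho_1=2$ and $\rho_2=3/2$.

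In Corollary 2, the lower bounds follow from $\Psi_\pm(t_A^\pm)\le C/D$ and (15). In the Student case, use $\Psi_\pm(t)\asymp t^{1-n(\nu+1)}$.

For attainability under normal or gamma errors, take as constant margins the upper and lower $\{\alpha/(2D)\}^{1/n}$ tail quantiles of $F$. Under Student errors take the margins $t(1+|\boldsymbol z|)$. By Hölder's inequality and (5), a cluster then fails with probability at most
$$
2\int\Psi_+\{t(1+|\boldsymbol z|)\}\,d\boldsymbol z\le C\Psi_+(t),
$$
and the average width is at most $Ct$ with probability tending to one. Theorem 2 transfers these widths to our SPI. ∎

### A.7 Proof of Theorem 3

Take the scale of $F$ to be one. Suppose that there are densities $f_D\le1$, belonging to $\mathcal F$, and numbers $l_D\to\infty$ with the following two properties.

- The laws of $e_2-e_1$ under $f_D$ and under $F$ are at total variation distance $o(1/D)$.
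- $f_D\ge D^{-1/2+c}$ on $[0,l_D]$.

We claim that $w_D\ge\{2-o(1)\}l_D$.

Use the law $\mathbb Q$ of Section A.4, with the same uniform interval for $F$, for $f_D$ and for its reflection $f_D(-\cdot)$. The three laws of the data are within $o(1)$ of each other in total variation. Fix $R$. Under $f_D$ we have $\pi\le1$. So when $|z_{d2}|\le R$, (12) shows that $\mu_d$ has conditional density at least $D^{-1+2c}$ on $Y_d-[R,l_D-R]$.

By (13), with probability at least $1-\alpha-o(1)$, the intervals omit a total measure of at most $D$ from these sets. This event depends only on the data, so the same bound holds under $F$. The reflected density gives the same statement for the sets $Y_d+[R,l_D-R]$. Under $F$, both events occur with probability at least $1-2\alpha-o(1)$, which is bounded away from zero. Therefore
$$
w_D\ge2(l_D-2R)\{P(|z_2|\le R)-o(1)\}-2 .
$$
Letting $R\to\infty$ proves the claim.

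For exponential errors, take $f_D=f$ and $l_D=(1/2-2c)L$, with $c$ arbitrarily small.

For normal errors, put $\kappa=1/(5\sqrt L)$ and
$$
f_\kappa(x)=\kappa^{-1/3}\exp\Big(\frac{x}{2\kappa}+\frac1{12\kappa^2}\Big)\operatorname{Ai}\Big\{\kappa^{-1/3}\Big(x+\frac1{4\kappa}\Big)\Big\}.
$$
We use the following facts about the Airy function (Olver et al., 2010, Chapter 9):

- $|\operatorname{Ai}|\le1$ on $\mathbb R$, and $\operatorname{Ai}>0$ on $[0,\infty)$;
- $\log\operatorname{Ai}(t)=-\frac23t^{3/2}+O(\log t)$ as $t\to\infty$;
- $\int e^{\lambda t}\operatorname{Ai}(t)\,dt=e^{\lambda^3/3}$ for $\operatorname{Re}\lambda>0$.

The last identity shows that $f_\kappa$ has Fourier transform $\exp(-s^2/2-i\kappa s^3/3)$. Thus $f_\kappa*f_\kappa(-\cdot)$ is exactly the $N(0,2)$ density, and $f_\kappa$ converges uniformly to the standard normal density.

The negative part of $f_\kappa$ is supported on $x<-1/(4\kappa)$. Its mass is at most $2\kappa^{2/3}e^{-1/(24\kappa^2)}\le2D^{-25/24}$. The normalised positive part $f_D$ therefore has the first property. For large $D$ it is bounded by one and belongs to $\mathcal F$.

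Finally, uniformly in $0\le x\le1.05$,
$$
-L^{-1}\log f_D(x\sqrt L)\to\frac{2\sqrt5}{3}\Big(x+\frac54\Big)^{3/2}-\frac{5x}{2}-\frac{25}{12}.
$$
The limit is increasing in $x$ and is less than $0.492$ at $x=1.05$. So the second property holds with $l_D=1.05\sqrt L$. ∎

### A.8 Proof of Theorem 4

**(i)** Take $0<x<\ell_m$ and define $y>0$ by $m\sigma^{-\rho}y^{\rho-1}=\tau^{-\rho}x^{\rho-1}$. The assumption $m\tau^\rho\ge\sigma^\rho$ gives $y\le x$.

Let $\bar e$ be the mean of $m$ errors. For the event $u+\bar e>(x+y)L^{1/\rho}$, the minimiser in (10) is $(x,y,\dots,y)$. Its exponent is
$$
I=(x/\tau)^\rho+m(y/\sigma)^\rho\le(x/\ell_m)^\rho<1 .
$$
For compatible laws it follows that
$$
P'(u>xL^{1/\rho})\,P'(e>yL^{1/\rho})^m\le D^{-I+o(1)}.
$$
As $(y/\sigma)^\rho<1/m\le1/2$, Lemma 3 determines the second factor. Arguing in the same way for the other sign,
$$
P'(\pm u>xL^{1/\rho})\le D^{-(x/\tau)^\rho+o(1)}. \tag{17}
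$$
By monotonicity, (17) extends to $x=\ell_m$. It therefore holds at $x=\ell_n$ for all $n\ge m$.

For clusters of size $n$ put $t=(1+\eta)\ell_nL^{1/\rho}$. Since $(\ell_n/\sigma)^\rho<1/2$, we may take $\eta$ so small that $\{(1+\eta)\ell_n/\sigma\}^\rho<1/2$. Use the margins
$$
a^\pm=\min\{T,\ t+1+|v_1|\}.
$$
A failure with margin $T$ has probability $O(\zeta^4)=o(1/D)$, by (4), (6) and the light tails of $F$.

Any other failure requires $\mp u>t$ and $\pm e_j>t$ for all $j$. By (17) and Lemma 3, its probability is at most $D^{-I'+o(1)}$, where
$$
I'=(\ell_n/\tau)^\rho+(1+\eta)^\rho\,n(\ell_n/\sigma)^\rho>1 .
$$
Hence $\sum_d\bar q_d\to0$. By (6), $P'(|v_1|>x)\le Cx^{-2}$ for $0<x\le T$, so $\bar a_d\le2t+O(1)$. Lemma 1 gives (i).

**(ii)** Let $V_{dj}=u_d+e_{dj}$, and let $g$ be the density of $G$. Given the data, the $u_d$ are independent with densities
$$
x\mapsto g(x)\prod_jf(V_{dj}-x)\big/\pi_0(\boldsymbol V_d),
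$$
where $\pi_0$ is the density of $\boldsymbol V_d$. Fix $\eta\in(0,1)$. For $R$ large, with probability tending to one, a proportion at least $1-\eta$ of the clusters of each size have $|\boldsymbol V_d|\le R$ and $\pi_0(\boldsymbol V_d)\le R$.

Take $x_0$ large enough to serve for both $f$ and $g$. For such a cluster, (5) and its analogue for $g$ show that the conditional density is at least $D^{-(1-\eta)^\rho+o(1)}$ on
$$
x_0+R\le|x|\le(1-\eta)\ell_{n_d}L^{1/\rho}.
$$
By (13), $\mathrm{WS}\ge(1-\eta)^2w_D^*-O(1)$ with probability at least $1-\alpha-o(1)$. Since $\eta$ is arbitrary, (ii) follows. ∎

## References

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90, 2567–2602.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

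Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. *J. Amer. Statist. Assoc.* 83, 28–36.

Beran, R. and Millar, P. W. (1986). Confidence sets for a multivariate distribution. *Ann. Statist.* 14, 431–443.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. *Ann. Statist.* 36, 1221–1245.

Hall, P. and Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. *Ann. Statist.* 34, 1733–1750.

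Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* 27, 222–224.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 29–32.

Kato, K., Sasaki, Y. and Ura, T. (2018). Inference based on Kotlarski's identity. arXiv:1808.09375.

Klebanov, L. B. (1979). Once more on stability estimation in the problem of reconstructing the additive type of a distribution. *Zap. Nauchn. Sem. LOMI* 87, 74–78.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Kramlinger, P., Krivobokova, T. and Sperlich, S. (2018). Marginal and conditional multiple inference for linear mixed model predictors. arXiv:1812.09250.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* 65, 139–165.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

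Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 391–421.

Prokhorov, Yu. V. (1965). On a characterization of a class of probability distributions by distributions of some statistics. *Theory Probab. Appl.* 10, 438–445.

Reluga, K., Lombardía, M. J. and Sperlich, S. (2019). Simultaneous inference for linear mixed model parameters with an application to small area estimation. arXiv:1903.02774.

Reluga, K. and Sperlich, S. (2022). Simple bootstrap for linear mixed effects under model misspecification. arXiv:2207.12455.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

Su, Z.-Y. (2027). Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

Zhang, L.-C. and Tuoto, T. (2026). Conformal confidence intervals with an application to small area estimation. arXiv:2608.02766.
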